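# Simulation–extrapolation without normality for location–scale errors with three replicates

Claude

*Autonomous unpublished manuscript*

**Summary.** Estimating a variance function from a few replicates is a measurement error problem, because the means are not observed. The simulation–extrapolation (SIMEX) corrections available for it assume normal errors and an extrapolant of known form. We remove both assumptions when each unit has its own mean and scale and the standardized errors are independent draws from one unknown, possibly skewed, distribution. Two replicates generate pseudo-data, and a third calibrates the extrapolation through a triangular linear system. Under moment, identifiability and rank conditions, this gives root-$n$ asymptotically normal estimators of algebraic variance functions of any degree, and of power and exponential variance functions. For bounded means and errors with at most stretched exponential tails, it corrects a broad class of M-estimators consistently. In that setting it also estimates a variance function of Hölder smoothness $s$ at the rate $(\log\log n/\log n)^s$, which cannot be improved even with known normal errors. Two limits are established. Duplicates cannot always distinguish constant variance from a constant coefficient of variation. For the variance function $\alpha+\beta x^\gamma$, with $\gamma>0$ known and $\alpha,\beta,x\in[1,2]$, the minimax rate is root-$n$ if and only if $\gamma$ is rational, even under normality.

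*Keywords:* Corrected score; Heteroscedasticity; Measurement error; Minimax rate; Simulation–extrapolation; Variance function

## 1. Introduction

A gene expression experiment measures thousands of genes a few times each. Genewise sample variances are then very noisy, and a standard remedy is to model the variance as a function of the mean (Chen *et al.*, 1997; Rocke and Durbin, 2001). Wang *et al.* (2009) showed that fitting such a function to sample means is inconsistent. They proposed a permutation version of SIMEX (Cook and Stefanski, 1994; Devanarayan and Stefanski, 2002), in which one replicate is held out, and a semiparametric estimator. The first needs normal errors and the correct extrapolant, and the second needs a specified error distribution.

The residuals in their data were skewed, however. They left open a theory for non-normal errors and the question of whether SIMEX can correct robust estimators. They also expected their methods to extend to general variance models.

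Later work covers parts of the problem. Carroll and Wang (2008) extended permutation SIMEX to nonparametric variance functions, and Mandel *et al.* (2013) proved consistency of a mixture likelihood estimator, both for normal errors. Koul and Song (2014) developed SIMEX for Laplace errors. The replicate-based SIMEX of Spicker *et al.* (2023) allows an unknown error distribution, but its theory requires symmetry, errors that are independent of the true value and an extrapolant of known form. Methods based on the identity of Kotlarski (1967) allow skewness, but need one error to be independent of the true value (Hausman *et al.*, 1991; Schennach, 2004). Hu and Schennach (2008) obtained identification for much more general errors under injectivity conditions, and Sarkar *et al.* (2014) fitted a variance function and an unknown error density by Bayesian methods. We know of no explicit correction with proved rates when both the error distribution and the unit-specific scales are unknown.

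Our main observation is that the held-out replicate determines how to extrapolate. Under normality the correct rule is evaluation at the SIMEX point $-1$. For another error distribution there is another linear rule. It is exact on polynomials whenever the relevant moments exist, and it is the same for all units, whatever their means and scales. It can be found by solving linear equations, without estimating any density. With three replicates we obtain the following results.

(a) Algebraic variance functions of arbitrary degree, and power and exponential variance functions, have root-$n$ asymptotically normal estimators under moment, identifiability and rank conditions.

(b) Suppose that the means are bounded and the error tails are at most stretched exponential. Then M-estimators are corrected consistently if the criterion is continuous in the mean, Lipschitz in the parameter and suitably dominated. This includes robust criteria. If the errors are also bounded, logistic and Poisson regressions on the unobserved mean are estimated at the rate $n^{-1/2+o(1)}$.

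(c) For bounded means and the same tail condition, a Hölder variance function is estimated at the best rate that would be possible with known normal errors.

We also show that two replicates do not suffice in general. Finally, for a familiar three-parameter family with an irrational power, no method attains the root-$n$ rate uniformly, even when the power is known and the errors are normal.

Several ideas are borrowed. The use of one replicate as an instrument in a moment recursion comes from Hausman *et al.* (1991), who treated independent errors. The normal case of our rule is the complex-variable correction of Stefanski (1989) and Stefanski *et al.* (2005). Polynomial approximation and moment matching are used as in Cai and Low (2011) and Wu and Yang (2020), and analytic continuation as in Linnik (1968).

Section 2 gives the model and Section 3 constructs the extrapolation rule. Section 4 treats parametric variance functions and Section 5 treats general estimators. Section 6 contains the impossibility results and Section 7 a discussion. Proofs are in Appendix A.

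## 2. The model

We observe

$$
Y_{i,j}=X_i+\sigma_i\varepsilon_{i,j},\qquad i=1,\dots,n,\quad j=1,\dots,m, \tag{1}
$$

and possibly an outcome $Z_i$. The vectors $(X_i,\sigma_i,Z_i)$ are independent and identically distributed with an arbitrary joint distribution, subject to $\sigma_i\ge0$ and $P(\sigma_i>0)>0$. The $\varepsilon_{i,j}$ are independent of these vectors and of each other. They have a common unknown distribution with mean 0 and variance 1, which need not be symmetric or have a density.

The model of Wang *et al.* (2009) is the case $\sigma_i^2=g(X_i;\theta)$. Model (1) also allows the variances to scatter about a trend, or to depend on the outcome. Limits are taken as $n\to\infty$ with $m$ fixed. Our estimators use three replicates, so they apply whenever $m\ge3$.

We usually drop the index $i$. Write $\mathbb P_n$ for the average over units and $\|\cdot\|_r$ for the $L^r$-norm. Put $T=(Z,Y_3)$ and

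$$
A=\frac{Y_1+Y_2}{2},\qquad D=\frac{|Y_1-Y_2|}{2},\qquad W(t)=A+tD .
$$

With $\bar\varepsilon=(\varepsilon_1+\varepsilon_2)/2$ and $d=|\varepsilon_1-\varepsilon_2|/2$, we have

$$
D=\sigma d,\qquad W(t)=X+\sigma U(t),\qquad U(t)=\bar\varepsilon+td . \tag{2}
$$

The pair $(\bar\varepsilon,d)$ is independent of $(X,\sigma,T)$. We use the convention $0^0=1$.

## 3. The calibrated simulation–extrapolation method

### 3.1. Why extrapolation to −1 fails

For $m=3$, the pseudo-observation of permutation SIMEX is $W(\pm\zeta^{1/2})$ with a random sign. For a polynomial $q(t)$, averaging over the sign and setting $\zeta=-1$ gives $\{q(\mathrm i)+q(-\mathrm i)\}/2$, where $\mathrm i^2=-1$. Applied to $W(t)^3$, this rule returns $A^3-3AD^2$, whose conditional mean is

$$
X^3-\sigma^3E(\varepsilon^3)/2 .
$$

Thus skewness causes bias even when the extrapolation is carried out exactly. Products of distinct replicates are unbiased for $X^j$, but are available only for $j\le m$. We instead keep the two signs of $t$ separate and let the data choose the rule.

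### 3.2. The calibrated rule

Fix a degree $k$ and distinct real numbers $t_0,\dots,t_k$.

*Step 1:* form the pseudo-data $W_i(t_u)$ for $i=1,\dots,n$ and $u=0,\dots,k$.

*Step 2:* find weights $\hat w_0,\dots,\hat w_k$ that sum to 1 and satisfy

$$
\sum_{u=0}^k\hat w_u\,\mathbb P_n\big[\{W(t_u)-Y_3\}W(t_u)^{j-1}\big]=0,\qquad j=1,\dots,k. \tag{3}
$$

*Step 3:* in the criterion that would be used if $X$ were observed, replace each polynomial $p(X_i)$ of degree at most $k$ by $\sum_u\hat w_u\,p\{W_i(t_u)\}$. The coefficients of $p$ may depend on $T_i$.

The weights act only through the linear functional $\hat\Lambda q=\sum_u\hat w_uq(t_u)$ on polynomials of degree at most $k$. In the unknowns $\hat\lambda_r=\hat\Lambda t^r$, system (3) is triangular with diagonal entries $\mathbb P_nD^j$. It therefore has a unique solution, which does not depend on the grid, unless every $D_i$ is 0. In that event we define $\hat\Lambda$ arbitrarily.

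To reach powers of $\sigma$, we also use a version in which units are weighted by $D^l$.

**Theorem 1.** Let $k\ge1$ be an integer and $l\ge0$ a real number. In model (1), suppose that $E|Y_1|^{k+l}<\infty$. There is exactly one linear functional $\Lambda_l$ on polynomials in $t$ of degree at most $k$ such that $\Lambda_l1=1$ and

$$
\Lambda_l\,E\big[\{W(t)-Y_3\}W(t)^{j-1}D^l\big]=0,\qquad j=1,\dots,k. \tag{4}
$$

It depends on the model only through the error distribution. For every polynomial $p$ of degree at most $k$, whose coefficients may depend on $T$,

$$
E\big[D^l\,\Lambda_l\,p\{W(t)\}\mid X,\sigma,T\big]=E(d^l)\,\sigma^l\,p(X). \tag{5}
$$

In particular, $\Lambda_0\,p\{W(t)\}$ is conditionally unbiased for $p(X)$.

*Proof.* See Appendix A.1.

*Remark 1.* Write $\Lambda=\Lambda_0$ and $\lambda_r=\Lambda t^r$. Then $\lambda_1=0$ and $\lambda_2=-1$ for every error distribution, whereas $\lambda_3=E(\varepsilon^3)/\{2E(d^3)\}$. For normal errors $\lambda_r=\operatorname{Re}(\mathrm i^r)$, which is the classical rule. That rule is therefore distribution free up to degree 2, but not beyond.

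## 4. Root-$n$ estimation of variance functions

### 4.1. Algebraic models

Let $M_{j,l}=E(X^j\sigma^l)$. Apply equation (5) to $p(x)=x^j$ and to $p(x)=(x-Y_3)^2$, and use $E(D^l)=E(d^l)M_{0,l}$. This gives

$$
\frac{M_{j,l}}{M_{0,l}}=\frac{E\{D^l\Lambda_lW(t)^j\}}{E(D^l)},\qquad
h(l):=\frac{M_{0,l+2}}{M_{0,l}}=\frac{E[D^l\Lambda_l\{W(t)-Y_3\}^2]}{E(D^l)} . \tag{6}
$$

Since $M_{0,0}=1$, these formulae determine every finite joint moment of the mean $X$ and the variance $\sigma^2$ for which theorem 1 applies. Let $\hat M_{j,2r}$ be obtained by using sample averages in equations (4) and (6).

Consider a variance model defined by $Q(X,\sigma^2;\theta)=0$, where

$$
Q(x,v;\theta)=\sum_{j+2r\le\nu}Q_{j,r}(\theta)x^jv^r
$$

has twice continuously differentiable coefficients and $\theta$ ranges over a compact Euclidean set $\Theta$. The quantity $E\{Q(X,\sigma^2;\theta)^2\}$ is linear in the $M_{j,2r}$. Let $\hat\theta$ minimize it after these moments are replaced by $\hat M_{j,2r}$.

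**Theorem 2.** Suppose that $Q(X,\sigma^2;\theta)=0$ almost surely if and only if $\theta=\theta_0$, an interior point of $\Theta$. Suppose also that $J=E(\partial_\theta Q\,\partial_\theta Q^{\mathrm T})$ is non-singular at $\theta_0$, and that $E|Y_1|^{4\nu}<\infty$. Then $n^{1/2}(\hat\theta-\theta_0)$ has a centred normal limit.

*Proof.* See Appendix A.2.

For a polynomial variance function of degree $p$, take $Q=v-\sum_{j=0}^p\theta_jx^j$. The identifiability and rank conditions then hold if $X$ has at least $p+1$ support points. The number of replicates does not increase with $p$. With probability tending to 1, $\hat\theta$ is a smooth function of sample moments, so the delta method gives standard errors.

### 4.2. Power and exponential models

Real values of $l$ let us treat two widely used models that are not algebraic. Define

$$
r(l)=\frac{E(Y_3D^l)}{E(D^l)}=\frac{M_{1,l}}{M_{0,l}},\qquad 0\le l\le\bar l,
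$$

where $\bar l\ge2$ is fixed.

**Theorem 3.** Suppose that $X$ is not constant, that $Y_1$ has finite moments of all orders and that $E(\log D)^4<\infty$.

(a) Let $\sigma^2=\beta X^\gamma$ with $X>0$, $\beta>0$ and $\gamma>2/\bar l$. Then $\kappa=2/\gamma$ is the unique solution of $r(\kappa)=E(Y_1Y_2)/E(Y_1)$, and

$$
\kappa\log\beta=\int_0^\kappa\log h(l)\,\mathrm dl-\int_0^2\log r(l)\,\mathrm dl .
$$

(b) Let $\sigma^2=\exp(\theta_1+\theta_2X)$. Then

$$
\theta_2=\frac{2\operatorname{cov}(Y_3,\log D)}{\operatorname{cov}(Y_1,Y_2)},\qquad
\theta_1=\log\{2E(D^2)\}-\frac{\theta_2}{2}\int_0^2r(l)\,\mathrm dl .
$$

In each case, the sample versions of the formulae give jointly asymptotically normal root-$n$ estimators of both parameters.

*Proof.* See Appendix A.2.

## 5. General estimators

We now let $k$ increase with $n$. Throughout this section we assume that, for known constants $a\ge0$ and $L\ge1$,

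$$
|X|\le1,\qquad E(\sigma^2)\ge1/L,\qquad \|\sigma\varepsilon_1\|_r\le Lr^a\quad(r\ge1). \tag{7}
$$

Any other known bounded range for $X$ can be rescaled. The values $a=0$, $1/2$ and $1$ correspond to bounded, sub-Gaussian and subexponential errors. Larger values allow stretched exponential tails. Put

$$
N=\left\lfloor\frac{\log n}{(8+16a)\log\log n}\right\rfloor .
$$

### 5.1. Criteria and estimating equations

Let $\rho(x,T;\theta)$ be a criterion or estimating function that would be used if $X$ were observed, with $\theta$ in a compact Euclidean set $\Theta$. Given an approximation $\rho_k$ that is a polynomial of degree at most $k$ in $x$, define

$$
R(\theta)=E\rho(X,T;\theta),\qquad \hat R(\theta)=\mathbb P_n\,\hat\Lambda\rho_k\{W(t),T;\theta\}.
$$

Call $\psi(T;\theta)$ *$F$-regular* if $|\psi(T;\theta)|\le F(T)$ and $|\psi(T;\theta)-\psi(T;\theta')|\le F(T)|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.

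**Theorem 4.** Assume model (1) and condition (7), and let $E\{F(T)^4\}<\infty$.

(a) Suppose that $\rho$ is continuous in $x\in[-1,1]$ and $F$-regular for each $x$. Let $k=2N$, and let $\rho_k$ be the average of the partial sums of orders $N,\dots,2N-1$ of the Chebyshev series of $\rho$ in $x$. Then $\sup_\theta|\hat R-R|\to0$ in probability. If $R$ has a unique minimizer, every minimizer of $\hat R$ converges to it in probability.

(b) Suppose that $\rho=\sum_{j\ge0}\psi_j(T;\theta)x^j$, where $\psi_j$ is $(F\tau^j/j!)$-regular for a constant $\tau$. Let $k$ be the largest integer with $k^{(1+2a)k}\le n^{1/2}$, and let $\rho_k$ be the sum of the terms with $j\le k$. Then

$$
\sup_\theta|\hat R-R|=O_p\big(n^{-1/(2+4a)+o(1)}\big).
$$

If $\rho$ is vector valued and $R$ has a unique zero $\theta_0$, at which its derivative has full column rank, then every minimizer of $|\hat R|$ converges to $\theta_0$ at this rate.

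*Proof.* See Appendices A.3 and A.4.

*Remark 2.* Part (a) covers the least absolute deviation criterion $|(Y_3-x)^2-g(x;\theta)|$ for Lipschitz $g$, and likewise Huber's criterion. The calibrated estimator has the same limit as the robust estimator computed from the true means. Whether that limit is the variance parameter itself depends on the criterion, as it does when $X$ is observed.

*Remark 3.* Let $u=\theta_1+\theta_2x$ and suppose that $X$ is not constant. Part (b) covers Poisson regression through $\rho=(1,x)^{\mathrm T}(Z-e^u)$. It covers logistic regression through the weighted score

$$
\rho=(1,x)^{\mathrm T}\{Ze^{-u/2}-(1-Z)e^{u/2}\};
$$

compare Huang and Wang (2001). In both cases $R$ vanishes at the true parameter and $-R$ has a symmetric positive definite derivative everywhere, so the zero is unique. The rate is $n^{-1/2+o(1)}$ for bounded errors and $n^{-1/4+o(1)}$ for sub-Gaussian errors. We do not claim that the latter is optimal.

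### 5.2. Nonparametric variance functions

Let $g(x)=E(\sigma^2\mid X=x)$, and let $\eta$ be the distribution of $X$. For $s>0$ put $q=\lceil s\rceil$. Let $\mathcal G(s,L)$ consist of the functions on $[-1,1]$ whose derivatives of orders $0,\dots,q-1$ are bounded by $L$, the last being Hölder continuous with exponent $s-q+1$ and constant $L$.

Take $k=2N$, and let $\hat g$ minimize

$$
\mathbb P_n\,\hat\Lambda\big[p\{W(t)\}^2-2p\{W(t)\}\{Y_3-W(t)\}^2\big] \tag{8}
$$

over polynomials $p$ of degree at most $N$ that are bounded by $2L$ on $[-1,1]$. This estimator does not use $s$.

**Theorem 5.** Let $s>0$. There are positive constants $c$ and $C$ such that the following statements hold for all large $n$.

(a) Uniformly over models (1) that satisfy condition (7) and have $g\in\mathcal G(s,L)$,

$$
E\int(\hat g-g)^2\,\mathrm d\eta\le C\left(\frac{\log\log n}{\log n}\right)^{2s}.
$$

(b) If $a\ge1/2$ and $L\ge2$, the maximum risk of every estimator over this class is at least $c(\log\log n/\log n)^{2s}$. This holds for any fixed $m$, even if it is known that the errors are normal, that $\sigma^2=g(X)$ and that $\eta$ is the arcsine distribution.

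*Proof.* See Appendices A.4 and A.5.

Thus knowledge of the error distribution would not improve the minimax rate over this class.

## 6. Limits on estimation

### 6.1. Two replicates

When the error distribution is unknown, duplicates can confound skewness with heteroscedasticity. This happens within the quadratic model $\alpha+\beta x^2$ of Wang *et al.* (2009).

**Theorem 6.** There are two instances of model (1), one with $\sigma^2=1$ and one with $\sigma^2=X^2/8$, that give the same distribution of $(Y_1,Y_2)$. There is also such a pair with bounded means and errors, having $\sigma^2=X^2/8$ and $\sigma^2=(1-X)^2/8$ respectively.

*Proof.* See Appendix A.6.

### 6.2. General parametric models

Theorems 2 and 3 might suggest that every smooth parametric variance function can be estimated at the root-$n$ rate. This is false. Let

$$
\sigma^2=\alpha+\beta X^\gamma,\qquad \theta=(\alpha,\beta)\in[1,2]^2, \tag{9}
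$$

where $\gamma>0$ is known and $X$ has an unknown density on $[1,2]$ with values in $[1/2,2]$.

**Theorem 7.** In model (9) the following statements hold.

(a) Let $\gamma=p/q$ for positive integers $p$ and $q$, and put $\nu=\max(p,2q)$. With three replicates there is an estimator satisfying $E|\hat\theta-\theta|\le Cn^{-1/2}$. The bound is uniform over $\theta$, the density of $X$ and all error distributions with $E|\varepsilon|^{4\nu}\le L$, for any fixed $L$.

(b) Let $\gamma$ be irrational, let the errors be known to be normal and let $m$ be any fixed number. Then

$$
n^{1/2}\inf_{\hat\beta}\ \sup E|\hat\beta-\beta|\to\infty,
$$

where the supremum is over $\theta$ and the density of $X$. The efficient score for $\beta$ is 0 when $X$ is uniform and $\theta$ is an interior point.

*Proof.* See Appendix A.7.

In case (b), the regularity conditions behind the efficiency theorem of Wang *et al.* (2009) cannot hold. The obstruction belongs to the model, so no other estimating equation can give a uniform root-$n$ rate.

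## 7. Discussion

Permutation SIMEX holds out a replicate to make the measurement error non-differential. In a location–scale model, the same replicate also identifies the correct extrapolation rule. This removes the need for normality and for a guessed extrapolant, at the cost of solving a triangular linear system.

Our arguments require a scalar mean, independent units and a common distribution for the standardized errors. Theorem 2 needs only finitely many moments, but the results of Section 5 do not cover polynomial tails. We have not shown that the root-$n$ estimators are efficient, and we report no numerical study. High moments are noisy, so small degrees and averaging over the choice of held-out replicate are likely to matter in practice.

## Appendix A: Proofs

Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, on the polynomial degree or on the particular model within a stated class.

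### A.1. Proof of theorem 1

Since $E(Y_1\mid X,\sigma)=X$, Jensen's inequality gives $E|X|^{k+l}<\infty$. Hence $\sigma\varepsilon_1$ has a finite moment of this order and, by independence, so do $\sigma$ and $\varepsilon_1$.

Put $q_r(t)=E\{U(t)^rd^l\}$. This polynomial has degree exactly $r$, because its leading coefficient is $E(d^{r+l})>0$. Thus $q_0,\dots,q_k$ form a basis, and exactly one linear functional satisfies

$$
\Lambda_l1=1,\qquad \Lambda_lq_r=0\quad(r=1,\dots,k). \tag{10}
$$

It is determined by the error distribution.

Now $W(t)-Y_3=\sigma U(t)-\sigma\varepsilon_3$, and $\varepsilon_3$ is centred and independent of $(X,\sigma,\varepsilon_1,\varepsilon_2)$. By expression (2),

$$
E\big[\{W(t)-Y_3\}W(t)^{j-1}D^l\big]=\sum_{r=1}^j\binom{j-1}{r-1}E(X^{j-r}\sigma^{r+l})\,q_r(t).
$$

The coefficient of $q_j$ is $E(\sigma^{j+l})>0$. By induction on $j$, conditions (4) and (10) are equivalent for functionals with $\Lambda_l1=1$.

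Finally, Taylor's formula gives

$$
E\big[D^lp\{W(t)\}\mid X,\sigma,T\big]=\sigma^l\sum_{r=0}^k\frac{p^{(r)}(X)\sigma^r}{r!}\,q_r(t).
$$

Applying $\Lambda_l$ leaves only the term $r=0$, which proves equation (5). ∎

### A.2. Proofs of theorems 2 and 3

*Theorem 2.* Let $M$ be the vector of the $M_{j,2r}$ with $j+2r\le2\nu$. In the unknowns $\Lambda_lt^r$, system (4) is triangular with diagonal entries $E(D^{j+l})$. By equation (6), $M$ is therefore a rational function of the moments of $(A,D,Y_3)$ of total degree at most $2\nu$. Its denominators are products of moments of $D$, which are positive. The central limit theorem and the delta method show that $n^{1/2}(\hat M-M)$ has a centred normal limit.

Write $\Phi(\theta,M)=E\{Q(X,\sigma^2;\theta)^2\}$. This is linear in $M$, continuous in $\theta$ and uniquely minimized at $\theta_0$. Hence $\hat\theta\to\theta_0$ in probability. Since $Q=0$ almost surely at $\theta_0$, the Hessian of $\Phi$ there is $2J$. Apply the implicit function theorem to $\partial_\theta\Phi=0$. With probability tending to 1, $\hat\theta$ equals a fixed continuously differentiable function of $\hat M$, and the delta method completes the proof. ∎

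*Theorem 3.* The independent terms in $\log D=\log\sigma+\log d$ each have a finite fourth moment. Together with the other moment assumptions, this justifies the differentiations below. Put $G(l)=\log M_{0,l}$.

In case (a), $r'(l)$ is the covariance of $X$ and $\log\sigma$ under the distribution weighted by $\sigma^l$. It is positive because $\log\sigma$ is a strictly increasing function of $X$. Since $\sigma^\kappa=\beta^{1/\gamma}X$,

$$
r(\kappa)=\frac{E(X^2)}{E(X)}=\frac{E(Y_1Y_2)}{E(Y_1)},\qquad
\log r(l)=G(l+\kappa)-G(l)-\frac{\log\beta}{\gamma}.
$$

Integrate the second equation over $[0,2]$ and use

$$
\int_0^2\{G(l+\kappa)-G(l)\}\,\mathrm dl=\int_0^\kappa\{G(l+2)-G(l)\}\,\mathrm dl=\int_0^\kappa\log h(l)\,\mathrm dl .
$$

This gives the formula for $\beta$.

In case (b), $\operatorname{cov}(Y_3,\log D)=\theta_2\operatorname{var}(X)/2$ and $\operatorname{cov}(Y_1,Y_2)=\operatorname{var}(X)$. Also $G'(l)=\{\theta_1+\theta_2r(l)\}/2$, $G(0)=0$ and $G(2)=\log\{2E(D^2)\}$. These facts give both formulae.

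The sample versions $\hat r(l)$ and $\hat h(l)$ are rational functions of finitely many averages $\mathbb P_n(BD^l)$, where $B$ is a monomial in $(A,D,Y_3)$. The population denominators are bounded away from 0 on $[0,\bar l]$. Each map $l\mapsto BD^l$ is Lipschitz with the square integrable constant $|B|(1+D)^{\bar l}|\log D|$. These classes are therefore Donsker (van der Vaart (1998), example 19.7). Consequently $n^{1/2}(\hat r-r,\hat h-h)$ converges in the uniform norm to a continuous Gaussian process, jointly with the other sample moments involved.

In case (a), let $\hat b$ be the sample version of $b=E(Y_1Y_2)/E(Y_1)$. With probability tending to 1, $\hat r(l)=\hat b$ has a solution $\hat\kappa$ in $[0,\bar l]$, and every solution is consistent. Asymptotic equicontinuity gives

$$
r'(\kappa)(\hat\kappa-\kappa)=\hat b-b-\{\hat r(\kappa)-r(\kappa)\}+o_p(n^{-1/2}).
$$

The remaining formulae are Hadamard differentiable in the continuous functions and scalars that they contain. The functional delta method proves the result in both cases. ∎

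### A.3. Stability of the calibration

**Lemma 1.** Let $K_1\ge1$ and $0\le f_0\le\dots\le f_k$. If

$$
|u_j|\le j!\,f_j+\sum_{r<j}\binom jrK_1^{j-r}|u_r|\qquad(0\le j\le k),
$$

then $|u_j|\le2\,j!\,f_j(3K_1)^j$ for $0\le j\le k$.

*Proof.* By induction,

$$
|u_j|/j!\le f_j+2f_j(3K_1)^j(e^{1/3}-1)\le2f_j(3K_1)^j .\qquad\text{∎}
$$

**Lemma 2.** Assume condition (7). For each $k\ge1$ there is an event $\mathcal E_k$, with $P(\mathcal E_k^c)\le C^kk^{2ak}/n$, such that for every $F$-regular $\psi$ and $0\le j\le k$,

$$
E\Big[1_{\mathcal E_k}\sup_\theta\big|\mathbb P_n\{\psi\,\hat\Lambda W(t)^j\}-E(\psi X^j)\big|\Big]\le C^{j+1}j!\,j^{2aj}\,\|F\|_4\,n^{-1/2}. \tag{11}
$$

*Proof.* Let $V=\max(|Y_1|,|Y_2|,|Y_3|)$. Then $|A|\le V$, $D\le V$ and $\|V\|_r\le Cr^a$. We have $E(D^2)\ge1/(2L)$ and $E(D^2)\le(ED)^{2/3}(ED^4)^{1/3}$, so $\|D\|_r\ge c$ for $r\ge1$. Jensen's inequality gives

$$
\|\sigma\varepsilon_1\|_r\le\|\sigma(\varepsilon_1-\varepsilon_2)\|_r=2\|D\|_r .
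$$

Hence, for a constant $K\ge1$ that does not depend on $r$,

$$
\|V\|_r\le3(1+2\|D\|_r)\le K\|D\|_r . \tag{12}
$$

Let $\mathcal E_k$ be the event that $\mathbb P_nD^j\ge E(D^j)/2$ and $\mathbb P_nV^j\le2E(V^j)$ for $1\le j\le k$. Chebyshev's inequality gives the stated bound on $P(\mathcal E_k^c)$.

The coefficient of $t^r$ in $\{W(t)-Y_3\}W(t)^{j-1}$ is

$$
B_{j,r}=\binom jrA^{j-r}D^r-\binom{j-1}{r}Y_3A^{j-1-r}D^r\quad(r<j),\qquad B_{j,j}=D^j .
$$

Thus $|B_{j,r}|\le2\binom jrV^{j-r}D^r$. Apply Hölder's inequality to the empirical distribution and use inequality (12). On $\mathcal E_k$, for $r<j\le k$,

$$
\frac{|\mathbb P_nB_{j,r}|}{\mathbb P_nD^j}\le2\binom jr\left(\frac{\mathbb P_nV^j}{\mathbb P_nD^j}\right)^{(j-r)/j}\le\binom jr(8K)^{j-r}. \tag{13}
$$

The same bound holds with $E$ in place of $\mathbb P_n$. Since $\lambda_0=1$ and $\sum_{r\le j}\lambda_rE(B_{j,r})=0$ for $j\ge1$, lemma 1 with $f_j=1$ gives

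$$
|\lambda_j|\le2\,j!\,(24K)^j . \tag{14}
$$

For $j\ge1$ put $\xi_j=\mathbb P_n\sum_{r\le j}\lambda_rB_{j,r}$. This is an average of centred variables. By inequality (14),

$$
\|\xi_j\|_2\le2n^{-1/2}\|V\|_{2j}^j\sum_{r\le j}\binom jr|\lambda_r|\le C^jj!\,j^{aj}n^{-1/2}.
$$

The differences $\delta_r=\hat\lambda_r-\lambda_r$ satisfy $\delta_0=0$ and $\sum_{r\le j}\delta_r\,\mathbb P_nB_{j,r}=-\xi_j$. On $\mathcal E_k$, use inequality (13) and lemma 1 with

$$
f_j=\sum_{r=1}^j\frac{2|\xi_r|}{r!\,E(D^r)} .
$$

Since $E(D^r)\ge c^r$, we obtain

$$
\|\delta_j1_{\mathcal E_k}\|_2\le C^jj!\,j^{aj}n^{-1/2}. \tag{15}
$$

By theorem 1, the difference in expression (11) equals

$$
\sum_{r\le j}\binom jr\Big\{\delta_r\,\mathbb P_n(\psi A^{j-r}D^r)+\lambda_r\,(\mathbb P_n-E)(\psi A^{j-r}D^r)\Big\}.
$$

The functions $\psi A^{j-r}D^r$ are bounded by $FV^j$ and are Lipschitz in $\theta$ with the same constant. Moreover,

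$$
\|FV^j\|_2\le\|F\|_4\|V^j\|_4\le C^jj^{aj}\|F\|_4 .
$$

For the first term in braces, use inequality (15) and the Cauchy–Schwarz inequality. For the second, the bracketing maximal inequality bounds the expected supremum of the centred average by $C\|FV^j\|_2n^{-1/2}$, where $C$ depends only on $\Theta$ (van der Vaart (1998), example 19.7 and corollary 19.35). Combining this with inequality (14) and summing over $r$ proves the lemma. ∎

### A.4. Proofs of theorem 4 and theorem 5, part (a)

We use three classical facts about approximation on $[-1,1]$; see DeVore and Lorentz (1993).

(i) The de la Vallée Poussin operator in theorem 4, part (a), is linear, has uniform norm at most 3 and reproduces polynomials of degree at most $N$. Its error is therefore at most four times that of the best approximation of degree $N$.

(ii) A polynomial of degree $k$ that is bounded by 1 has coefficients bounded by $3^k$.

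(iii) Every $g\in\mathcal G(s,L)$ is uniformly within $CN^{-s}$ of a polynomial of degree $N$, for $N\ge\lceil s\rceil$.

For $k=2N$, the definition of $N$ gives

$$
C^kk!\,k^{2ak}\le n^{1/4+o(1)},\qquad P(\mathcal E_k^c)\le n^{-3/4+o(1)}. \tag{16}
$$

*Theorem 4, part (a).* By facts (i) and (ii), the coefficients of $\rho_k$ are $(3^{k+1}F)$-regular. Lemma 2 and expression (16) give

$$
\sup_\theta|\hat R(\theta)-E\rho_k(X,T;\theta)|=O_p(n^{-1/4+o(1)}).
$$

For fixed $T$, $\rho$ is uniformly continuous on $[-1,1]\times\Theta$. Hence $\sup_{x,\theta}|\rho_k-\rho|\to0$, by fact (i) and Weierstrass's theorem. This supremum is at most $4F$, so its expectation tends to 0. Uniform convergence of $\hat R$ follows. Convergence of minimizers follows from compactness of $\Theta$ and continuity of $R$.

*Theorem 4, part (b).* The truncation error is at most $E(F)\sum_{j>k}\tau^j/j!\le C^kk^{-k}$. By lemma 2, the expected stochastic error on $\mathcal E_k$ is at most

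$$
n^{-1/2}\|F\|_4\sum_{j\le k}C^{j+1}\tau^jj^{2aj}\le C^kk^{2ak}n^{-1/2}.
$$

Our choice of $k$ gives $k^k=n^{1/(2+4a)+o(1)}$, $C^k=n^{o(1)}$ and $P(\mathcal E_k^c)\to0$. Both errors therefore have the stated order.

For the last assertion, compactness and the assumptions on $R$ imply that $|R(\theta)|\ge c|\theta-\theta_0|$. A minimizer $\hat\theta$ of $|\hat R|$ satisfies $|R(\hat\theta)|\le2\sup_\theta|\hat R-R|$, which gives the rate. ∎

*Theorem 5, part (a).* The population version of criterion (8) is $\int(p-g)^2\mathrm d\eta-\int g^2\mathrm d\eta$. Let $\Delta$ be the largest absolute difference between the two versions over the admissible polynomials.

For $N\ge2$, fact (ii) shows that $p(x)^2-2p(x)(Y_3-x)^2$ is a combination of the terms $Y_3^bx^j$, with $b\le2$ and $j\le k$, whose coefficients are bounded by $C^k$. Lemma 2 with $\psi=Y_3^b$, together with expression (16), gives $E(\Delta1_{\mathcal E_k})\le n^{-1/4+o(1)}$.

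The polynomial in fact (iii) is admissible for large $n$, so

$$
\int(\hat g-g)^2\mathrm d\eta\le CN^{-2s}+2\Delta .
$$

On $\mathcal E_k^c$ the loss is at most $9L^2$. Taking expectations proves the result. ∎

### A.5. Proof of theorem 5, part (b)

Let $X=\cos\phi$ with $\phi$ uniform on $[0,\pi]$. Put $q=\lceil s\rceil$ and, for an integer $H>2q$, define the polynomial

$$
\psi(x)=(1-x^2)^q\cos(H\arccos x).
$$

We first bound its derivatives. Since $\mathrm d/\mathrm dx=-(\sin\phi)^{-1}\mathrm d/\mathrm d\phi$, we have $\psi^{(r)}=(\sin\phi)^{2(q-r)}\tau_r(\phi)$ for $r\le q$, where

$$
\tau_0=\cos(H\phi),\qquad \tau_{r+1}=-2(q-r)\cos(\phi)\,\tau_r-\sin(\phi)\,\tau_r' .
$$

Each $\tau_r$ is a trigonometric polynomial of degree at most $H+r$. Bernstein's inequality gives $\sup|\psi^{(r)}|\le CH^r$. It follows that

$$
|\psi^{(q-1)}(x)-\psi^{(q-1)}(y)|\le C\min(H^{q-1},H^q|x-y|)\le CH^s|x-y|^{s-q+1}.
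$$

Let $g_\pm=1\pm\delta\psi$, with $\delta=cH^{-s}\le1/4$ and $c$ small. Both functions belong to $\mathcal G(s,L)$, and with normal errors both satisfy condition (7). Also

$$
\int(g_+-g_-)^2\mathrm d\eta=\frac{2\delta^2}{\pi}\int_0^\pi\sin^{4q}(\phi)\,\mathrm d\phi\ge cH^{-2s}. \tag{17}
$$

Let $f(y;x,u)$ be the joint density of $m$ independent $N(x,1+u)$ variables. It extends holomorphically to complex $x$ and $|u|<1$. If $|u|\le1/2$, then $\operatorname{Re}\{1/(1+u)\}\ge2/3$ and $|1/(1+u)|\le2$, so $\int|f|\,\mathrm dy\le C\exp(C|x|^2)$. Write $f=\sum_{j,r}f_{j,r}(y)x^ju^r$. Cauchy's formula on $|x|=\max(1,j^{1/2})$ and $|u|=1/2$ gives

$$
\int|f_{j,r}|\,\mathrm dy\le C^{j+1}j^{-j/2}2^r .
$$

The marginal densities $p_\pm$ of one unit therefore satisfy

$$
p_+-p_-=2\sum_{r\ \mathrm{odd}}\ \sum_{j\ge0}f_{j,r}\,\delta^r\,E\{X^j\psi(X)^r\},
$$

with absolute convergence in $L^1$.

For odd $r$, $\cos^r(H\phi)$ contains only frequencies that are at least $H$. Thus the expectation vanishes when $j+2qr<H$. Every other term has $j\ge H/2$ or $r\ge H/(4q)$, and its expectation is at most 1 in absolute value. For large $H$,

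$$
\int|p_+-p_-|\le\sum_{j\ge H/2}C^{j+1}j^{-j/2}+C(2\delta)^{H/(4q)}\le\exp(-cH\log H).
$$

Take $H=\lceil C_1\log n/\log\log n\rceil$, with $C_1$ large enough to make this at most $n^{-2}$. The total variation distance between the two sample distributions is then at most $1/n$. By the two-point inequality, the larger of the two risks of any estimator is at least $(1-1/n)/4$ times the left-hand side of expression (17). ∎

### A.6. Proof of theorem 6

Write $y_-=\min(y_1,y_2)$ and $y_+=\max(y_1,y_2)$.

First let $Y_j=G+E_j$, where the $E_j$ are standard exponential, $G$ has density $(1+t)e^{-t}/2$ on $(0,\infty)$ and all three variables are independent. This is model (1) with $X=G+1$ and $\sigma=1$. The joint density on $(0,\infty)^2$ is

$$
e^{-y_1-y_2}\int_0^{y_-}\tfrac12(1+t)e^t\,\mathrm dt=\tfrac12\,y_-e^{-y_+}.
$$

Next let $Y_j=RB_j$, where the $B_j$ have density $2b$ on $(0,1)$, $R>0$ has density $f$ and all three variables are independent. Since $E(B_j)=2/3$ and $\operatorname{var}(B_j)=1/18$, this is model (1) with $X=2R/3$ and $\sigma^2=X^2/8$. The joint density is

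$$
4y_1y_2\int_{y_+}^\infty r^{-4}f(r)\,\mathrm dr . \tag{18}
$$

For $f(r)=(r^3+r^2)e^{-r}/8$ the integral is $e^{-y_+}/(8y_+)$, so expression (18) equals $\tfrac12y_-e^{-y_+}$. This proves the first assertion.

For $f(r)=3r^2$ on $(0,1)$, expression (18) equals $12y_-(1-y_+)$ on the unit square. This density is unchanged by $(y_1,y_2)\mapsto(1-y_1,1-y_2)$. Hence $Y_j=1-RB_j$ has the same joint distribution. It is model (1) with $X=1-2R/3$ and $\sigma^2=(1-X)^2/8$. ∎

### A.7. Proof of theorem 7

*Part (a).* Use the estimator of theorem 2 with $Q=(v-\alpha)^q-\beta^qx^p$. Under the true value $\theta_0$, and with $z=X^\gamma$,

$$
Q=(\alpha_0-\alpha+\beta_0z)^q-(\beta z)^q .
$$

This polynomial in $z$ vanishes on an interval only if $\theta=\theta_0$. Its derivative at $\theta_0$ in a unit direction $(u_1,u_2)$ is $-q(\beta_0z)^{q-1}(u_1+u_2z)$, which does not vanish on any interval. Compactness and the lower bound on the density of $X$ now give $\Phi(\theta,M)\ge c|\theta-\theta_0|^2$, uniformly over the class.

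The function $\Phi(\cdot,\hat M)-\Phi(\cdot,M)$ has Lipschitz constant at most $C|\hat M-M|$. Since $\Phi(\hat\theta,\hat M)\le\Phi(\theta_0,\hat M)$ and $\Phi(\theta_0,M)=0$, it follows that

$$
|\hat\theta-\theta_0|\le C|\hat M-M| .
$$

The monomials whose averages define $\hat M$ have uniformly bounded means and variances. The moments of $D$ in the denominators are uniformly bounded below, as in the proof of lemma 2. Thus $\hat M$ is a uniformly Lipschitz function of the sample moments within a fixed distance of their expectations. That distance is exceeded with probability $O(1/n)$. Since the parameter set is bounded, part (a) follows.

*Part (b).* Fix an interior $\theta$ and let $X$ be uniform on $[1,2]$. Put $g(x)=\alpha+\beta x^\gamma$ and $\bar v=g(2)$. Let $p_0$ be the density of $\mathbf Y=(Y_1,\dots,Y_m)$, and let $\mathcal H$ be the space of square integrable functions of $S=(\sum Y_j,\sum Y_j^2)$.

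We first show that the functions $E\{b(X)\mid\mathbf Y\}$, for bounded $b$, are dense in $\mathcal H$. Let $\chi\in\mathcal H$ be orthogonal to all of them, and define

$$
\Psi(x,v)=\int\chi(y)\,(2\pi v)^{-m/2}\exp\Big\{-\frac{\sum_j(y_j-x)^2}{2v}\Big\}\,\mathrm dy .
$$

For every $v'\in(0,\bar v)$ there is $c>0$ such that $p_0(y)\ge c\exp\{-|y|^2/(2v')\}$. By the Cauchy–Schwarz inequality, the integral converges locally uniformly for complex $x$ and $\operatorname{Re}(1/v)>1/(2\bar v)$. Hence $\Psi$ is holomorphic on $\mathbb C\times\{v:|v-\bar v|<\bar v\}$. Orthogonality and continuity give $\Psi\{x,g(x)\}=0$ for $x\in[1,2]$.

The function

$$
w\mapsto\Psi(e^w,\alpha+\beta e^{\gamma w})
$$

is holomorphic near the real half-line $(-\infty,\log2]$. It is also holomorphic on the half-plane where $|\beta e^{\gamma w}|<\alpha$, because there $|\alpha+\beta e^{\gamma w}-\bar v|<\bar v$. The union of these two sets is connected, and the function vanishes on $[0,\log2]$. It therefore vanishes on the half-plane.

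Take a real $w$ in the half-plane and put $v=\alpha+\beta e^{\gamma w}$. Replacing $w$ by $w+2\pi\mathrm ij/\gamma$ leaves $v$ unchanged, so

$$
\Psi(e^we^{2\pi\mathrm ij/\gamma},v)=0\qquad\text{for every integer }j .
$$

Since $\gamma$ is irrational, these are infinitely many distinct zeros on a circle. The entire function $\Psi(\cdot,v)$ is thus identically 0 for every $v\in(\alpha,2\alpha)$. Completeness of $S$ in the two-parameter normal family gives $\chi=0$, which proves density.

The rest is the usual passage from zero information to a lower bound (Chamberlain, 1986). Let $\dot\ell(X,S)$ be the conditional score for $\beta$ given $X$. The marginal score $E(\dot\ell\mid\mathbf Y)$ is centred and belongs to $\mathcal H$. For any $\omega>0$ there is therefore a bounded $b$ with

$$
\|E\{\dot\ell-b(X)\mid\mathbf Y\}\|_2<\omega .
$$

Centring $b$ cannot increase this norm, so we take $Eb(X)=0$. This shows that the efficient score is 0.

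Consider the submodel with parameter $\beta+t$ and density $1-tb(x)$ for $X$. It lies in the stated class for small $t$. The distribution of $(X,\mathbf Y)$ is differentiable in quadratic mean with score $\dot\ell-b(X)$. This property passes to the marginal distribution of $\mathbf Y$, with the score replaced by its conditional expectation (van der Vaart (1998), section 25.5.2). Hence

$$
\int(p_t^{1/2}-p_0^{1/2})^2\le t^2\{\omega^2/4+o(1)\}.
$$

For $t=1/(\omega n^{1/2})$, the total variation distance between the two sample distributions is at most $1/2+o(1)$. The larger of the two risks of any estimator is then at least $t/5$ for large $n$. Thus

$$
\liminf_{n\to\infty}\ n^{1/2}\inf_{\hat\beta}\ \sup E|\hat\beta-\beta|\ge\frac1{5\omega},
$$

and $\omega$ is arbitrary. ∎
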